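# Discarding Runtime Confounders in Reinforcement Learning: A Sharp Threshold for Long-Run Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables that are logged but unavailable at deployment are often dropped from training altogether. This biases value estimates, but a biased estimate need not select a bad policy. We ask how much reward the selected policy loses as the horizon grows, given unlimited logs. We (1) identify an index for fixed confounders whose sign separates logarithmic regret for all rewards from linear regret for some, (2) compute the exact long-run loss in a two-action model with no runtime gap, where one subgroup's rate of receiving a dominated action jumps from zero to one at the threshold, and (3) show in that model that the safe regime disappears when the confounder can change at an arbitrarily small rate. The losses arise because the learner reads its own actions as evidence about the discarded variable, and chooses them to make that evidence favorable.

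## 1 Introduction

Suppose that clinical records include a disease subtype that a deployed treatment rule will not see. Kim, Santacatterina, Zabih and Barnatchez (2026) formalize reinforcement learning in this setting of *runtime confounding*, extending Coston et al. (2020). They distinguish two losses. The *runtime gap* is the value lost because the policy cannot see the subtype. A second, avoidable loss occurs when a *naive* learner also deletes the subtype from the logs. Their naive baseline loses value in one experiment and performs about as well as the corrected method in another. We ask when this second loss accumulates over time.

It is known that a confounded sequence model treats its own actions as evidence (Ortega et al., 2021). Swamy et al. (2022) show that imitation learners can consequently lock onto their past actions. A learner that instead maximizes reward in such a model is the action-evidential agent of Everitt et al. (2015), who study it through short examples. Work on confounded off-policy evaluation bounds the values compatible with the logs (Namkoong et al., 2020; Kausik et al., 2024), and work on hindsight observability concerns learners that keep the logged variables (Lee et al., 2023).

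The closest long-run theory is that of misspecified Bayesian learning (Berk, 1966; Esponda and Pouzo, 2016; Fudenberg et al., 2017; Esponda et al., 2021). We borrow its use of likelihood drifts, and the idea that zero drift can determine action frequencies. In that theory, however, the agent regards its belief as a martingale, so it cannot plan to become more optimistic. The naive learner can. To our knowledge, its long-run regret has not been characterized.

Our analysis compares two sources of apparent evidence. An action suggests the subtypes that received it most often in the logs, while its outcome suggests the true subtype. The threshold is crossed when some policy makes the first source outweigh the second.

We prove three results.

1. *A sharp threshold.* For any finite number of subtypes, states and actions, a negative index gives regret $O(\log T)$ (Theorem 2). A positive index gives linear regret for the worst-off subtype under explicit conditions (Theorem 3), and for some choice of rewards without those conditions (Theorem 4).
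2. *The exact loss at zero runtime gap.* With two subtypes and two actions, we find the limiting frequency of an action that is worse for everyone. It is discontinuous at the threshold and largest just above it (Theorem 5).
3. *Rare changes remove the safe regime.* If the subtype switches with a small probability, regret is linear even below the threshold, with a constant that does not vanish with that probability (Theorem 6).

## 2 Problem Setting

### 2.1 Notation

A trajectory has a confounder $U\in\mathcal U$, called its *type*, together with runtime states $X_t\in\mathcal X$, actions $A_t\in\mathcal A$ and rewards $R_t\in\mathcal R\subset[0,1]$. All four sets are finite, $|\mathcal U|,|\mathcal A|\ge2$, and $X_1$ is fixed. Write $Y_t=(R_t,X_{t+1})$ and $H_t^X=(X_1,A_1,Y_1,\dots,A_{t-1},Y_{t-1})$. We assume the following.

- **(M1)** *Fixed type.* $U=u$ with probability $w_u>0$. Given $U=u$, the logger draws $A_t\sim b_u(\cdot\mid X_t)$ and the environment draws $Y_t\sim p_u(\cdot\mid X_t,A_t)$.
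- **(M2)** *Positivity.* All probabilities $b_u(a\mid x)$ and $p_u(y\mid x,a)$ are positive.

Section 4 also allows the type to change. Let $r_u(x,a)$ be the mean reward. For a stationary, possibly randomized policy $\sigma$, let $\langle f\rangle_u^\sigma$ be the stationary mean of $f(X_t,A_t)$ under $(p_u,\sigma)$. Put $g_u=\max_\sigma\langle r_u\rangle_u^\sigma$. Positive constants $c,C$ may depend on the model but not on the horizon $T$.

### 2.2 Target Parameters and the Naive Functional

Let $\Pi_X$ contain all policies $\pi_t(\cdot\mid H_t^X)$, and let $J(\pi)=\mathbb E_\pi\sum_{t\le T}R_t$. With $\pi^\star$ the optimal policy that observes $U$, the runtime gap is
$$\Delta_{\rm RTC}=J(\pi^\star)-\max_{\pi\in\Pi_X}J(\pi).$$

Deleting $U$ from the logs replaces $J$ by the naive functional of Kim et al. (2026):
$$
\tilde J(\pi)=\mathbb E_b\Big[\sum_{t=1}^T R_t\prod_{k\le t}\frac{\pi_k(A_k\mid H_k^X)}{\mathbb P_b(A_k\mid H_k^X)}\Big],
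$$
where $\mathbb P_b$ is the law of the logs. Let $\tilde\pi$ be any maximizer of $\tilde J$ over $\Pi_X$. For fixed $T$, maximizing a consistent estimate of $\tilde J$ over deterministic policies returns such a maximizer with probability tending to one. Our bounds hold for every maximizer.

Let $\mathbb P_u$ denote deployment with outcomes drawn from $p_u$. Let $V_u^n,Q_u^n$ be the optimal $n$-step value functions of type $u$. Our targets are
$$
\mathrm{Reg}_u(T)=V_u^T(X_1)-\mathbb E_u^{\tilde\pi}\sum_{t\le T}R_t,
\qquad
\mathrm{Reg}(T)=J(\pi^\star)-J(\tilde\pi)=\sum_u w_u\mathrm{Reg}_u(T).
$$

The naive functional is itself the value of a control problem. Define probability vectors
$$
\nu_t(v)\propto w_v\prod_{k<t}b_v(A_k\mid X_k)\,p_v(Y_k\mid X_k,A_k),
\qquad
\mu_t(v)\propto\nu_t(v)\,b_v(A_t\mid X_t).
$$

**Lemma 1 (The naive process).** *Let $\tilde{\mathbb P}$ draw $A_t$ from $\pi$ and $Y_t$ from $\sum_v\mu_t(v)p_v(\cdot\mid X_t,A_t)$. Then $\tilde J(\pi)=\tilde{\mathbb E}\sum_{t\le T}R_t$.*

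Appendix A.1 contains the proof. We call $\nu_t$ the *naive belief*. The learner never represents $U$, but its predictions are those of someone holding this belief.

## 3 A Threshold for Long-Run Regret

**The drift of the naive belief.** Let $L_t^{uv}=\log\{\nu_t(v)/\nu_t(u)\}$. Under $\mathbb P_u$, its expected increment given $(X_t,A_t)=(x,a)$ is
$$
d_{uv}(x,a)=\underbrace{\log\frac{b_v(a\mid x)}{b_u(a\mid x)}}_{\text{evidence from the action}}
-\underbrace{\mathrm{KL}\big(p_u(\cdot\mid x,a)\,\|\,p_v(\cdot\mid x,a)\big)}_{\text{evidence from the outcome}}.
\tag{1}
$$
The first term is spurious at deployment, because the action was chosen without seeing $U$. Our index is
$$
\Lambda_u=\max_{v\ne u}\ \max_\sigma\ \langle d_{uv}\rangle_u^\sigma .
\tag{2}
$$
Each inner maximum is the value of a finite average-reward Markov decision process, so it can be computed by linear programming. Its inputs can be estimated from logs that contain $U$.

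We say that $\sigma$ *confirms* $u$ if $\langle d_{uv}\rangle_u^\sigma<0$ for every $v\ne u$. Thus $\Lambda_u<0$ means that every stationary policy confirms $u$.

### 3.1 Regret Below the Threshold

**Theorem 2 (Logarithmic regret).** *Under (M1)–(M2), if $\Lambda_u<0$, then $\mathrm{Reg}_u(T)=O(\log T)$.*

The proof is in Appendix A.2. Without states, the condition reads
$$
\frac{b_v(a)}{b_u(a)}<\exp\mathrm{KL}\big(p_u(\cdot\mid a)\,\|\,p_v(\cdot\mid a)\big)\qquad\text{for all }a\text{ and }v\ne u .
$$
Single-period bias bounds shrink as the confounder's effect on outcomes weakens (Ding and VanderWeele, 2016). Here a weaker effect makes the condition harder to satisfy, because outcomes correct the naive belief more slowly.

### 3.2 Regret Above the Threshold

Our first converse concerns a given model and a type $u$ with a poor prognosis.

- **(S1)** The optimal stationary policy for $u$ is unique and confirms $u$.
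- **(S2)** Each $v\ne u$ has a stationary policy $\sigma_v$ that confirms $v$ and satisfies $\langle r_v\rangle_v^{\sigma_v}>g_u$.

Both conditions hold if each type is confirmed by its unique optimal policy and $u$ has strictly the smallest $g_u$.

**Theorem 3 (Linear regret for the worst-off type).** *Under (M1)–(M2) and (S1)–(S2), if $\Lambda_u>0$, then $\liminf_{T\to\infty}\mathrm{Reg}_u(T)/T>0$.*

The proof is in Appendix A.3. Under (S1), acting correctly would also lead the learner to the correct belief. It departs from the correct actions because it predicts that doing so will improve the prognosis.

Without (S1)–(S2), the index still decides whether discarding $U$ is safe for all rewards. Fix a positive logger and positive state transitions $p_u^0(x'\mid x,a)$. Let $\Lambda_u^0$ be the index computed from $p^0$ in place of $p$.

**Theorem 4 (Sharpness over all rewards).**

1. *If $\Lambda_u^0<0$, then $\mathrm{Reg}_u(T)=O(\log T)$ for every reward law satisfying (M2).*
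2. *If $\Lambda_u^0>0$, there are Bernoulli rewards for which $\Delta_{\rm RTC}=O(1)$ and $\mathrm{Reg}_u(T)=\Theta(T)$.*
3. *If $\Lambda_u^0>0$ and $|\mathcal U|=2$, these rewards can be chosen so that $\Delta_{\rm RTC}=0$ at every horizon.*

The proof is in Appendix A.4. Finely graded confounders fall above the threshold. To see this, let the types be grid points of a real parameter in which $\log b_u$ and $\log p_u^0$ are twice continuously differentiable. The drift computed from $p^0$ is then
$$(v-u)\,\partial_u\log b_u(a\mid x)+O\big((v-u)^2\big).$$
The score $\partial_u\log b_u$ has mean zero in every state. If it is not identically zero, some policy makes the mean of the first term positive. Hence $\Lambda_u^0>0$ once $u$ has a close enough neighbor.

## 4 Measuring the Harm When the Runtime Gap Is Zero

We now take one state, types $\{0,1\}$ and actions $\{a^\star,a^\circ\}$, subject to the following conditions.

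- **(B1)** *Dominance.* $r_u(a^\star)>r_u(a^\circ)$ for both types, and $g_1>g_0$.
- **(B2)** *Selection.* $b_1(a^\circ)>b_0(a^\circ)$.
- **(B3)** *Confirmation.* $d_{10}(a^\star)<0$.

For example, $a^\star$ may be an effective treatment that the logger withheld more often from patients with a good prognosis. Condition (B3) holds whenever this selection is weak enough. Always playing $a^\star$ is optimal, so $\Delta_{\rm RTC}=0$. Put
$$\alpha=d_{01}(a^\circ),\qquad \beta=-d_{01}(a^\star)>0,$$
and let $N^\circ$ count the plays of $a^\circ$ by $\tilde\pi$.

**Theorem 5 (Exact long-run loss).** *Assume (M1)–(M2) and (B1)–(B3). If $\alpha<0$, then $\mathrm{Reg}(T)=O(\log T)$. If $\alpha>0$, then*
$$
\mathbb E_0N^\circ=\frac{\beta}{\alpha+\beta}\,T+O(T^{2/3}\log T),
\qquad
\frac{\mathrm{Reg}(T)}{T}\to w_0\,\frac{\beta}{\alpha+\beta}\,\{r_0(a^\star)-r_0(a^\circ)\}.
$$

The proof is in Appendix A.5. For a patient of type 0, the learner withholds treatment until the history resembles type 1. It then treats, sees disappointing outcomes, and withholds treatment again. Just above the threshold each round of withholding is slow, so it occupies almost the whole horizon.

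**Confounders that change over time.** Now let $U_1$ be uniform, and let $U_t$ flip with probability $\varepsilon$ at each step, independently of everything else. The logger and the outcome at time $t$ use $U_t$. The runtime gap remains zero, and $\mathrm{Reg}(T)=J(\pi^\star)-J(\tilde\pi)$ as before.

When $\alpha<0$, let $\theta$ be the root in $(0,1)$ of
$$
\sum_y p_0(y\mid a^\circ)\left\{\frac{b_1(a^\circ)\,p_1(y\mid a^\circ)}{b_0(a^\circ)\,p_0(y\mid a^\circ)}\right\}^{\theta}=1.
\tag{3}
$$
This root exists and is unique. Indeed, the left side is convex in the exponent, equals 1 with slope $\alpha$ at zero, and exceeds 1 at one.

**Theorem 6 (Rare changes remove the safe regime).** *Assume (M2), (B1)–(B3), $r_1(a^\circ)\ge r_0(a^\circ)$ and $\alpha<0$. There are $c,C,\varepsilon_0>0$, independent of $\varepsilon$ and $T$, such that*
$$
\mathrm{Reg}(T)\ge cT\qquad\text{whenever }0<\varepsilon\le\varepsilon_0\text{ and }T\ge C\varepsilon^{-\theta}.
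$$

The proof is in Appendix A.6. The same model has logarithmic regret at $\varepsilon=0$. Since $\theta<1$, the theorem includes horizons over which the probability of even one change tends to zero. The possibility of a change keeps the naive belief in type 1 above order $\varepsilon$, so the learner never stops trying to raise it.

## 5 Examples

**A nearly randomized logger.** Let rewards be Bernoulli. For types 0 and 1, let their means be $0.6$ and $0.8$ under $a^\star$, and $0.2$ and $0.3$ under $a^\circ$. Every mean under $a^\star$ exceeds every mean under $a^\circ$, so no logger can mislead the naive learner at $T=1$.

Set $b_0(a^\circ)=0.5$. The threshold is at $b_1(a^\circ)\approx0.513$, and Theorem 5 gives the following values.

| $b_1(a^\circ)$ | $\alpha$ | $\beta$ | Limiting frequency of $a^\circ$ for type 0 |
|---|---|---|---|
| 0.510 | −0.0059 | 0.125 | 0 |
| 0.515 | 0.0038 | 0.135 | 0.97 |
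| 0.520 | 0.0135 | 0.145 | 0.92 |
| 0.540 | 0.0512 | 0.188 | 0.79 |

By Theorem 6, the first row also has linear regret if the type changes at a small enough positive rate.

**Arbitrarily weak selection.** For small $\zeta>0$, let $a^\star$ have means $1-2\zeta$ and $1-\zeta$, and let $a^\circ$ have mean $\zeta$ for both types. Take $w_0=1-\zeta$ and $b_u(a^\circ)=\frac12+u\omega$. Then $\alpha=\log(1+2\omega)$.

As $\omega\downarrow0$, the limiting regret per step tends to $(1-\zeta)(1-3\zeta)$, which is nearly the whole reward range. At $\omega=0$ the regret is exactly zero.

## 6 Discussion

A zero runtime gap and a nearly randomized logger do not, even together, justify deleting a confounder from the logs. For a fixed confounder, the index (2) tells us when deletion is safe in the long run. Theorem 6 shows that this guarantee requires the confounder to be truly fixed.

Our results concern the population limit and the full class $\Pi_X$. They make no claim about the memoryless classes in the experiments of Kim et al. (2026). We leave open the boundary $\Lambda_u=0$, a criterion for given rewards when (S1)–(S2) fail, and changing confounders beyond the binary model.

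## Appendix A. Proofs

### A.1 Proof of Lemma 1, and common tools

The logged law of a runtime history is $\prod_k\mathbb P_b(A_k\mid H_k^X)\,\mathbb P_b(Y_k\mid H_k^X,A_k)$. The weights in $\tilde J$ replace each action factor by $\pi_k$. By Bayes' rule, each outcome factor equals $\sum_v\mu_k(v)p_v(Y_k\mid X_k,A_k)$. ∎

**Optimality.** By (M2), a policy reaches the same histories under $\tilde{\mathbb P}$ and every $\mathbb P_u$. From each history it reaches, $\tilde\pi$ therefore attains the optimal naive value of the remaining $n$ steps. We denote this value by $\Phi_n$.

**Coupling.** The outcome laws of $\tilde{\mathbb P}$ and $\mathbb P_u$ at step $t$ differ in total variation by at most $1-\mu_t(u)\le C\{1-\nu_t(u)\}$. Couple the two processes until they first disagree. For any policy, starting history and stopping time, the stopped trajectories satisfy
$$
\mathrm{TV}(\tilde{\mathbb P},\mathbb P_u)\le C\,\mathbb E_u\sum_{t\text{ before stopping}}\{1-\nu_t(u)\}.
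\tag{4}
$$

**Average rewards.** Write $P_uh(x,a)$ for the mean of $h(X_{t+1})$ under $p_u$. Every stationary policy induces an irreducible chain. For any $f$ and $\sigma$, each of the following equations therefore has a solution $h$ (Puterman, 1994, Chapter 8):
$$
\sum_a\sigma(a\mid x)(f+P_uh)(x,a)=\langle f\rangle_u^\sigma+h(x),
\tag{5}
$$
$$
\max_a\,(f+P_uh)(x,a)=\max_\sigma\langle f\rangle_u^\sigma+h(x).
\tag{6}
$$
A stationary policy is optimal exactly when it uses only maximizers in (6). Taking $f=r_u$ and telescoping shows that $V_u^n$ and $Q_u^n$ equal $ng_u+O(1)$.

**Lemma 7.** *From time $t$ on, suppose either that a fixed stationary policy confirming $u$ is used, or that $\Lambda_u<0$ and any policy is used. For every small enough $s\in(0,1]$ and every $v\ne u$,*
$$
\mathbb E_u\big[e^{sL^{uv}_{t+k}}\mid H_t^X\big]\le Ce^{sL_t^{uv}-ck}.
$$
*The laws of the remaining trajectory under $\tilde{\mathbb P}$ and $\mathbb P_u$ differ in total variation by at most $C\sum_{v\ne u}e^{sL_t^{uv}}$.*

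*Proof.* Take $h$ from (5) or (6), respectively, with $f=d_{uv}$. The increments $D$ of $L_t^{uv}+h(X_t)$ are bounded and have conditional mean at most some $-c_0<0$. For small $s$, the conditional mean of $e^{sD}$ is at most $1-sc_0+Cs^2\le e^{-c}$. Iterating gives the first claim. The second follows from (4) and
$$1-\nu_t(u)\le\sum_{v\ne u}\min(1,e^{L_t^{uv}})\le\sum_{v\ne u}e^{sL_t^{uv}}.\qquad∎$$

**Lemma 8.** *Let $\sigma$ be deterministic and stationary. Under any policy, let $N$ count the steps with $A_t\ne\sigma(X_t)$. Then*
$$
\mathbb E_u\max_{t\le T+1}\big|L_t^{uv}-t\langle d_{uv}\rangle_u^\sigma\big|\le C\big(\sqrt T+\mathbb E_uN\big).
$$

*Proof.* Take $h$ from (5). The increments of $L_t^{uv}+h(X_t)$ are bounded, and have conditional mean $\langle d_{uv}\rangle_u^\sigma$ whenever $A_t=\sigma(X_t)$. Apply Doob's inequality to the martingale part. ∎

### A.2 Proof of Theorem 2

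Consider time $t$, with $n$ steps remaining, and put $\epsilon_t=C\sum_{v\ne u}e^{sL_t^{uv}}$. By Lemma 7, the value of every continuation policy differs between $\tilde{\mathbb P}$ and $\mathbb P_u$ by at most $T\epsilon_t$.

Maximize over continuations with first action $a$. Under $\mathbb P_u$ this maximum is $Q_u^n(X_t,a)$, since a runtime policy may follow the optimal rule for type $u$. The action of $\tilde\pi$ maximizes the naive counterpart. Hence
$$
V_u^n(X_t)-Q_u^n(X_t,A_t)\le\min(C,\,2T\epsilon_t).
$$
The expectations of the left side sum over $t$ to $\mathrm{Reg}_u(T)$. Lemma 7 gives $\mathbb E_u\epsilon_t\le Ce^{-ct}$, so
$$
\mathrm{Reg}_u(T)\le\sum_{t\le T}\min(C,\,CTe^{-ct})=O(\log T).\qquad∎
$$

### A.3 Proof of Theorem 3

Let $\sigma_u$ be the policy in (S1), which is deterministic by uniqueness. Let $N$ count deviations from it. Every other action has positive slack in (6), so $\mathrm{Reg}_u(T)\ge c\,\mathbb E_uN-C$. Suppose for a contradiction that $\mathbb E_uN=o(T)$ along a subsequence.

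**Step 1: A history with low naive value.** Fix a small $\eta>0$, and put $t_0=\lceil\eta T\rceil$ and $n=T-t_0+1$. By Lemma 8 and (S1), the event
$$
G=\{L_t^{uv}\le-c\eta T\text{ for all }t\ge t_0\text{ and }v\ne u\}
$$
has $\mathbb P_u$-probability tending to one. Choose a history at time $t_0$ given which $G$ has probability $1-o(1)$.

Apply (4) from this history, stopping at the first violation of $G$. The two laws of the remaining trajectory are within $CTe^{-c\eta T}+o(1)$. Therefore
$$
\Phi_n\le ng_u+o(T).
\tag{7}
$$
We construct a better continuation from the same history.

**Step 2: Moving the belief.** Choose $v$ and a deterministic $\sigma$ attaining $\Lambda_u$, and take $h$ from (5) with $f=d_{uv}$. Play $\sigma$ until $1-\nu_t(u)\ge\xi$, where $\xi\le1/2$ is a small constant independent of $\eta$.

Before stopping, $L_t^{uv}\le0$, and $L_t^{uv}+h(X_t)$ has naive drift at least $\Lambda_u-C\xi\ge\Lambda_u/2$. It starts above $-Ct_0$, because increments are bounded. Optional stopping bounds the expected duration of this phase by $C(\eta T+1)$.

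**Step 3: Resolving the belief.** Let $\nu$ be the belief now reached. For $k=\lceil\sqrt T\rceil$ steps, draw actions from $\sum_v\nu_t(v)b_v(\cdot\mid X_t)$. Under $\tilde{\mathbb P}$, these steps have exactly the law of a logged trajectory with an auxiliary type $U'\sim\nu$.

The policy $b_v$ confirms $v$. Indeed, the $b_v$-average of $d_{vv'}$ is minus a sum of divergences. It vanishes in every state only if $(b_v,p_v)=(b_{v'},p_{v'})$. In that case no policy could confirm $v$, contrary to (S1)–(S2).

Lemma 7, applied given $U'$, shows that at the end of this phase
$$
\mathbb E\sum_{v'\ne U'}e^{sL^{U'v'}}\le Ce^{-ck}\sum_{v\ne v'}\nu(v)^{1-s}\nu(v')^s=o(1).
$$
Thus, with probability $1-o(1)$, the most probable type $\hat U$ equals $U'$ and the sum on the left is $o(1)$.

**Step 4: Collecting reward.** Play $\sigma_{\hat U}$ for the rest of the horizon. By Lemma 7, the naive law is within $o(1)$ of $\mathbb P_{\hat U}$. Put $\delta=\min_{v\ne u}\langle r_v\rangle_v^{\sigma_v}-g_u>0$. Since $U'\ne u$ has conditional probability at least $\xi$,
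$$
\Phi_n\ge(g_u+\xi\delta)n-C\eta T-o(T).
$$
For small enough $\eta$, this contradicts (7). ∎

### A.4 Proof of Theorem 4

**Part 1.** By the chain rule, observing rewards can only increase the divergence in (1). Stationary distributions are unchanged. Hence $\Lambda_u\le\Lambda_u^0<0$, and Theorem 2 applies.

**Part 2.** Choose $v$ and a deterministic $\sigma$ attaining $\Lambda_u^0$. Use Bernoulli rewards, independent of the next state. Their mean is $\frac12+\zeta\mathbf 1\{a=\sigma(x)\}$ for type $u$, and $\frac12+\zeta\mathbf 1\{a\ne\sigma(x)\}$ for every other type. The rewards change (1) by $O(\zeta^2)$, so $\langle d_{uv}\rangle_u^\sigma>0$ for small $\zeta>0$.

We have $\mathrm{Reg}_u(T)=\zeta\,\mathbb E_uN$, where $N$ counts deviations from $\sigma$. Suppose this is $o(T)$ along a subsequence. By Lemma 8, with probability tending to one, $L_t^{uv}\ge cT$ for all $t\ge T/2$.

Increments are bounded. For a small constant $\eta$, every continuation from such a history at time $\lceil(1-\eta)T\rceil$ therefore keeps $\mu_t(u)$ exponentially small. The naive mean reward is then $\frac12+\zeta\mathbf 1\{A_t\ne\sigma(X_t)\}$, up to an exponentially small error. For large $T$, the policy $\tilde\pi$ must avoid $\sigma$ at every remaining step. This gives $N\ge\eta T-1$, a contradiction.

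To bound the runtime gap, consider the statistic
$$
\sum_{k<t}\big(2\cdot\mathbf 1\{A_k=\sigma(X_k)\}-1\big)\big(R_k-\tfrac12-\tfrac\zeta2\big).
$$
Under any policy, its drift is $\zeta/2$ for type $u$ and $-\zeta/2$ for every other type. Play $\sigma$ exactly when it is nonnegative. By Azuma's inequality, the probability of a suboptimal action at time $t$ is at most $Ce^{-ct}$. Thus $\Delta_{\rm RTC}=O(1)$.

**Part 3.** Let $v$ be the other type. Since $\Lambda_u^0>0$, the pairs $(b_u,p_u^0)$ and $(b_v,p_v^0)$ differ. As in Step 3 of Appendix A.3, each type is then confirmed by its own logger. Applying (6) to the negative drift gives a deterministic $\sigma$ that confirms $u$ using transitions alone.

Give the rewards mean
$$\tfrac12+2\zeta\mathbf 1\{U=v\}+\zeta\mathbf 1\{a=\sigma(x)\}.$$
The policy $\sigma$ is uniquely optimal for both types at every horizon. Hence the gap is zero and (S1) holds. The policy $b_v$ earns at least $\frac12+2\zeta>g_u$ for type $v$, which gives (S2). For small $\zeta$ we still have $\Lambda_u>0$, so Theorem 3 applies. ∎

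### A.5 Proof of Theorem 5

Conditions (B2)–(B3) give $\Lambda_1<0$, and $\Lambda_0=\max(\alpha,-\beta)$. Theorem 2 therefore handles type 1, and also type 0 when $\alpha<0$.

Suppose $\alpha>0$. Write $L=L^{01}$, and let $K$ bound its absolute increments. By (1),
$$
\mathbb E_0[L_{T+1}-L_1]=(\alpha+\beta)\,\mathbb E_0N^\circ-\beta T.
$$
It suffices to prove that $\mathbb E_0|L_{T+1}|=O(T^{2/3}\log T)$. Let $D_0=(3/s)\log T$, with $s$ from Lemma 7 for type 1. Define the *loss* of an $n$-step continuation as $ng_1$ minus its naive value. Every step has nonnegative expected loss.

**Step 1: High beliefs.** If $L\ge D_0$, always playing $a^\star$ has loss $O(T^{-2})$ by Lemma 7. One play of $a^\circ$ loses at least $g_1-\max_ur_u(a^\circ)>0$. For large $T$, the policy $\tilde\pi$ therefore plays $a^\star$ whenever $L\ge D_0$.

**Step 2: Low beliefs.** Put
$$
\lambda=\frac{g_1-r_0(a^\circ)}{\alpha},\qquad \kappa=\frac{g_1-g_0}{3}.
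$$
Suppose $L=-D<-D_0$, with $n$ steps remaining and $\lambda D\le\kappa n$. Stop when $L\ge-D_0$ or the horizon ends. Let $N^\star$ count the plays of $a^\star$ by $\tilde\pi$ before stopping. We claim that
$$
\mathbb E_0N^\star\le C\log T.
\tag{8}
$$

First consider playing $a^\circ$ until $L\ge D_0$, and $a^\star$ afterwards. Under $a^\circ$, the naive drift is a mixture of $\alpha$ and $-d_{10}(a^\circ)\ge\alpha$. Reaching $-D_0$ thus takes at most $(D+K)/\alpha$ steps in expectation, each losing at most $\lambda\alpha+CT^{-3}$. Reaching $D_0$ takes a further $O(\log T)$ expected steps. The optimal loss is consequently at most $\lambda D+C\log T$.

Under $\tilde\pi$, define the stopped sums
$$
W=\sum_t\{g_1-r_0(A_t)\},\qquad M=\sum_t\{L_{t+1}-L_t-d_{01}(A_t)\}.
$$
Before stopping, $\mu_t(1)\le CT^{-3}$. The loss bound and (4) give
$$\mathbb E_0W\le\lambda D+C\log T.$$
Also $\mathbb E_0M=0$ and $\mathbb E_0M^2\le Cn$.

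For both actions, $g_1-r_0(a)\ge\lambda d_{01}(a)+\kappa\mathbf 1\{a=a^\star\}$. If $L$ reaches $-D_0$, summing yields
$$W+\lambda M\ge\lambda(D-D_0)+\kappa N^\star.$$
Otherwise all $n$ steps are used, and $W\ge3\kappa n\ge\lambda D+\kappa N^\star+\kappa n$. In both cases,
$$
W+\lambda M\ge\lambda(D-D_0)+\kappa N^\star-(\lambda|M|-\kappa n)_+ .
$$
The positive part is at most $\lambda^2M^2/(4\kappa n)$, which has bounded expectation. Taking expectations proves (8).

**Step 3: Confinement.** Divide time into blocks of length $B=\lceil T^{2/3}\rceil$. Call a full block *bad* in either of two cases:

- it starts at $L\ge(K+1)B$ and ends higher;
- it starts at $L=-D$, with $(K+1)B\le D\le\kappa n/\lambda$, and ends lower.

A block starting in the first region stays above $D_0$. By Step 1 its drift is $-\beta B$, so Chebyshev's inequality bounds its chance of being bad by $C/B$.

A block starting in the second region stays below $-D_0$. Its displacement is at least $\alpha B-(\alpha+\beta)N^\star$, plus a martingale term of variance at most $CB$. By (8) and the Markov and Chebyshev inequalities, its chance of being bad is at most $C\log T/B$.

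The probability of any bad block is therefore $O(T^{-1/3}\log T)$. If there is none, induction gives $|L|\le(2K+1)B$ at block boundaries until only $O(B)$ steps remain. Then $|L_{T+1}|\le CB$. Since $|L_{T+1}|\le CT$ always, the required bound follows. ∎

### A.6 Proof of Theorem 6

Lemma 1, optimality and (4) hold with $\nu_t$ the logged posterior of $U_t$. As before, $\mathbb P_u$ draws all outcomes from $p_u$. The odds $O_t=\nu_t(1)/\nu_t(0)$ satisfy
$$
O_{t+1}=F(O_t\Xi_t),\qquad
\Xi_t=\frac{b_1(A_t)\,p_1(Y_t\mid A_t)}{b_0(A_t)\,p_0(Y_t\mid A_t)},\qquad
F(z)=\frac{(1-\varepsilon)z+\varepsilon}{\varepsilon z+1-\varepsilon}.
$$
Here $\Xi_t\in[1/K,K]$ for a constant $K$. For $\varepsilon<1/2$, the function $F$ is increasing, takes values in $[\varepsilon,1/\varepsilon]$, and satisfies
$$
ze^{-2\varepsilon z}\le F(z)\le z+2\varepsilon,\qquad 1/F(z)=F(1/z).
$$
By (B2), (3) and Jensen's inequality,
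$$
\mathbb E_0[\Xi^\theta\mid a^\circ]=1<\mathbb E_0[\Xi\mid a^\circ],\qquad
\mathbb E_0[\Xi^s\mid a^\star]<1\ \ (0<s\le1),\qquad
\mathbb E_1[\Xi^{-1}\mid a^\circ]<1.
\tag{9}
$$
Put $S=\varepsilon^{-\theta}$ and $\delta=(g_1-g_0)/4$. Note that $\varepsilon S\to0$. All constants below are independent of $\varepsilon$, which is taken small after they have been fixed.

**Step 1: Monotonicity.** The value $\Phi_n(O)$ is nondecreasing in $O$, by the usual induction for partially observed control (Lovejoy, 1987). For each action, the mean reward increases with $O$. The law of $\Xi$ under $p_1$ stochastically dominates its law under $p_0$, so the next odds also increase stochastically with $O$. In addition, $0\le\Phi_{n+1}-\Phi_n\le1$.

**Step 2: A high belief can be reached in time $O(S)$.** Fix a constant $\bar O\ge1$. We show that repeated play of $a^\circ$ reaches $\{O\ge\bar O\}$ in expected naive time at most $C_1S$, from any $O\ge\varepsilon$.

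The naive multipliers can be coupled to dominate independent multipliers drawn under $p_0$. The logarithms of the latter form a random walk $W$ with drift $\alpha<0$. We use Cramér's argument (Feller, 1971, Chapter XII). Put $D=\log(e\bar O/\varepsilon)$. An *attempt* starts the walk at zero and ends at the first positive time when $W\le0$ or $W\ge D$. It succeeds in the second case.

By Wald's identity, an attempt has bounded expected length. The first step is at most $-c$ with probability at least $c$. Optional stopping of the martingale $e^{\theta W}$ thus gives
$$1\le1-c'+K^\theta e^{\theta D}\,\mathbb P(\text{success}).$$
Each attempt succeeds with probability at least $c/S$. Successive attempts therefore yield a success within $CS$ steps with probability at least $1/2$.

Every attempt starts with $O\ge\varepsilon$. While $O<\bar O$, the map $F$ lowers the log odds by at most $2K\bar O\varepsilon$ per step, hence by at most 1 over $CS$ steps. A success in that period therefore forces $O$ to reach $\bar O$. Repeating the argument proves the expected time bound. Step 1 now gives
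$$
\Phi_n(O)\ge\Phi_n(\bar O)-C_1S\qquad(O\ge\varepsilon).
\tag{10}
$$

**Step 3: A high belief can be maintained.** Write $Z=1/O$. Starting from $\bar O$, play $a^\star$ when $Z\le M\varepsilon$ and $a^\circ$ otherwise, where $M\ge1$ is a constant. By (9), for some $q<1$,
$$\mathbb E_1Z_{t+1}\le q\,\mathbb E_1Z_t+CM\varepsilon.$$
Over $j$ steps, (4) bounds the distance between $\tilde{\mathbb P}$ and $\mathbb P_1$ by $C/\bar O+CjM\varepsilon$. Fix $\bar O$ so that the first term is at most $\delta/4$. This also fixes $C_1$.

Both actions have $d_{10}<0$. For some small $s>0$ and $q<1$, we therefore have $\mathbb E_1[\Xi^{-s}\mid a]\le q$ for both. After $t$ steps, $\mathbb E_1Z^s\le q^t+C\varepsilon^s$. By Markov's inequality, the expected number of plays of $a^\circ$ is at most $C\log(1/\varepsilon)+CjM^{-s}$. Fix $M$ so that $CM^{-s}\le\delta/2$.

For any fixed $K_0$ and small enough $\varepsilon$, this policy earns naive reward at least $(g_1-\delta)j-S$ for all $j\le k:=\lceil K_0S\rceil$. Combining this with (10),
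$$
\Phi_n(\bar O)\ge\Phi_{n-j}(\bar O)+(g_1-\delta)j-(C_1+1)S
\qquad\big(j\le\min(k,n)\big).
\tag{11}
$$

**Step 4: The naive optimum raises a low belief quickly.** Let $\xi>0$ be small enough that $2K\xi\le1$ and the naive mean reward is at most $g_0+\delta$ whenever $O\le\xi$. Start from a history reached by $\tilde\pi$ with $O\le\sqrt\varepsilon$ and $n\ge k$ steps remaining. Let $\tau$ be the number of steps until $O>\xi$, capped at $k$.

The odds at stopping are at most $\bar O$. Optimality and Step 1 give
$$
\Phi_n(O)\le\tilde{\mathbb E}\big[(g_0+\delta)\tau+\Phi_{n-\tau}(\bar O)\big].
$$
With (10)–(11), this yields $2\delta\,\tilde{\mathbb E}\tau\le(2C_1+1)S$. Fix $K_0=2(2C_1+1)/\delta$, which does not depend on $\xi$. The odds then exceed $\xi$ within $k$ steps with naive probability at least $3/4$.

**Step 5: Transfer to type 0.** Let
$$\chi(z)=z^\theta-\frac{z}{A\xi^{1-\theta}}.$$
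For a large constant $A$, independent of $\xi$, this function is nonnegative and increasing on $[0,2K\xi]$. We claim that for $O\le\xi$ and either action,
$$
\mathbb E_0\chi(O\Xi)\le\chi(O)-c\,\xi^{\theta-1}O .
$$
For $a^\circ$, this follows directly from (9). For $a^\star$, (9) bounds the left side by $qO^\theta$ with $q<1$. The claim then follows from $O^\theta\ge\xi^{\theta-1}O$, once $A\ge2/(1-q)$.

Applying $F$ adds at most $(2\varepsilon)^\theta$ to $\chi$. Summing over the steps before stopping gives
$$
\mathbb E_0\sum_tO_t\le C\xi^{1-\theta}\{1+k(2\varepsilon)^\theta\}\le C'\xi^{1-\theta},
$$
with $C'$ independent of $\xi$. Fix $\xi$ so small that the bound (4) is at most $1/4$. Under $\mathbb P_0$, the odds then exceed $\xi$ within $k$ steps with probability at least $1/2$.

**Step 6: Such a rise requires many plays of $a^\circ$.** For a constant $M'\ge1$, put
$$\psi(O)=\min(z,z^\theta),\qquad z=\frac{O}{M'\varepsilon}.$$
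By (9), multiplication by $\Xi$ does not increase the $\mathbb P_0$-mean of $\psi$ under $a^\star$. Under $a^\circ$, the new mean is at most $z^\theta\le\psi(O)+1$. Since $\psi$ is increasing and 1-Lipschitz in $z$, applying $F$ adds at most $2/M'$.

Initially $\psi\le\sqrt S$. At stopping, $\psi\ge(\xi/M')^\theta S$ with probability at least $1/2$. The expected number of plays of $a^\circ$ before stopping is therefore at least
$$
\tfrac12(\xi/M')^\theta S-\frac{2k}{M'}-\sqrt S.
$$
Because $\theta<1$, a large fixed $M'$ makes this at least $cS$ for small $\varepsilon$.

**Step 7: Summing over deployment.** Divide the horizon into windows of length $2k$. The type is 0 throughout a given window with probability $\frac12(1-\varepsilon)^{2k-1}\ge\frac14$. Conditional on this event and the past, the window has law $\mathbb P_0$.

By (9) and strict convexity, $\mathbb E_0[\Xi^{\theta/2}\mid a]\le q<1$ for both actions. At the middle of the window,
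$$\mathbb E_0O^{\theta/2}\le q^k\varepsilon^{-\theta/2}+C\varepsilon^{\theta/2},$$
so $O\le\sqrt\varepsilon$ with probability $1-o(1)$. Steps 4–6 then give at least $cS$ expected plays of $a^\circ$ in the second half.

Each play of $a^\circ$ costs a positive constant by (B1). Summing over the $\lfloor T/(2k)\rfloor$ windows gives $\mathrm{Reg}(T)\ge cT$ for all $T\ge2k$. ∎
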